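# The Price of Scale-Free Tracking under Non-Geometric Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gokcesu and Kozat bound the geometrically discounted dynamic regret, at all times and with no knowledge of the loss ranges, by the Euclidean norm of the discounted ranges. We ask how large the constant in their inequality must be for other discounts. The answer is often polynomial in the horizon $n$. We determine its order for every discount satisfying a doubling condition. For the discount $(1+s)^{-a}$, it is $n^{a/(2a+2)}$ if $0<a<1/2$, $(n/\ln n)^{1/6}$ if $a=1/2$, and $n^{a/(4a+1)}$ if $a>1/2$. A sliding window of length $N$ costs $\Theta(N^{1/4})$, and the worst discount costs $\Theta((n\ln n)^{1/4})$. Among positive log-convex or log-concave discounts, only the asymptotically geometric ones have a bounded price. If each range is announced one round ahead, the price of every discount falls to $O(\ln n)$.

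## I. Introduction

In prediction with expert advice, a forecaster repeatedly distributes weight over $M$ experts and then observes their losses. When the environment drifts, it is natural to let the competitor move and to discount old rounds. When the size of the losses also drifts, it is natural to require a *scale-free* guarantee, in which an old outlier matters only as much as the discount allows.

Gokcesu and Kozat [1] obtain these properties together. Let $U_t$ be half the range of the losses at time $t$, and let $P_T$ be the path length of the competitor. For $\beta_s=\alpha^s$, their algorithm has discounted regret

$$O\Big(\sqrt{(1+P_T)\log M\,\textstyle\sum_{t\le T}\beta_{T-t}^2U_t^2}\Big)$$

at every time $T$. Their argument absorbs the discount into the losses. For another discount, such as a sliding window or the hyperbolic discount $1/(1+s)$, that argument serves only one time $T$ fixed in advance. We determine the cost of serving all times.

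General discounts appear in [2, §2.11]. Chernov and Zhdanov [3] point out that the guarantee there concerns a single time. They obtain uniform guarantees for discounts of product form, which can be absorbed into the losses. Zhang, Bombara and Yang [4] combine this absorption with scale-free learning [5]. Time-selection functions [6], strongly adaptive algorithms [7], [8], and algorithms for an unknown discount factor [9]–[11] serve many weightings at once, at logarithmic cost. Their guarantees, however, involve a global bound on the losses, which is never forgotten. We show that removing it changes the cost from logarithmic to polynomial.

Two impossibility results are related. Chen, Luo and Wei [12] rule out an interval version of a bound that adapts to each expert separately. Our benchmark uses the whole range at each round. Cutkosky and Boahen [13] lure a learner outward with small gradients and then punish it with one large gradient, on an unbounded domain. We borrow this move. On the simplex one such strike is harmless, so the adversary must repeat it, using the discount to hide earlier strikes. To our knowledge, neither the polynomial lower bounds nor the matching algorithms below were known.

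### A. Contributions

Let $\Gamma_n(\beta)$ be the best constant in the inequality above over $n$ rounds.

| Discount $\beta_s$ | Order of $\Gamma_n(\beta)$ |
|---|---|
| $\alpha^s$ | $1$, by [1] |
| $(1+s)^{-a}$, $0<a<1/2$ | $n^{a/(2a+2)}$ |
| $(1+s)^{-1/2}$ | $(n/\ln n)^{1/6}$ |
| $(1+s)^{-a}$, $a>1/2$ | $n^{a/(4a+1)}$ |
| window of length $N\le n/2$ | $N^{1/4}$ |
| worst discount for the horizon $n$ | $(n\ln n)^{1/4}$ |

- The power laws follow from one formula valid for all doubling discounts. The algorithm attaining it knows neither the horizon, the ranges nor the path length.
- We characterize bounded price among positive log-convex and log-concave discounts.
- The window result shows that scale-free strong adaptivity over $N$ rounds costs $\Theta(N^{1/4})$.
- One round of notice about the range removes every polynomial price.

### B. Outline

Section II formulates the problem, and Section III gives the lower bounds. Sections IV and V match them for doubling discounts. Section VI treats windows and arbitrary discounts, and Section VII concludes. Proofs are deferred to Appendices A–D.

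## II. Problem Description

At time $t$, the forecaster selects a distribution $p_t$ over $M\ge2$ experts and then observes an arbitrary $l_t\in\mathbb R^M$. Put $U_t=\frac12(\max_m l_{t,m}-\min_m l_{t,m})$. A *discount* is a non-negative sequence $(\beta_s)_{s\ge0}$ with $\beta_0>0$, known to the forecaster. We set $\beta_s=0$ for $s<0$. For a competitor $(p_t^*)$, define

$$R_T=\sum_{t\le T}\beta_{T-t}\,l_t^\top(p_t-p_t^*),\qquad L_T^2=\sum_{t\le T}\beta_{T-t}^2U_t^2,\qquad P_T=\frac12\sum_{t<T}\|p_{t+1}^*-p_t^*\|_1 .$$

**Definition II.1 (Price).** $\Gamma_n(\beta)$ is the infimum of all $\Gamma$ such that, for every $M$, some forecaster guarantees

$$R_T\le\Gamma\sqrt{(1+P_T)\log_2M}\;L_T\tag{1}$$

for all loss sequences, all competitors and all $T\le n$.

Randomization does not improve expected regret against fixed sequences, since a decision can be replaced by its mean. The letters $c,C$ denote positive absolute constants. We use two elementary facts.

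- **(F1)** Any $k$ rounds contribute at most $2\sqrt k\,L_T$ to $R_T$. This follows from $|l_t^\top(p-q)|\le2U_t$ and Cauchy–Schwarz.
- **(F2)** For $\alpha>0$, the discounts $(\beta_s)$ and $(\alpha^s\beta_s)$ have the same price. As in [1], replace $l_t$ by $\alpha^{-t}l_t$.

### A. Base Example

All lower bounds use $M=2$, $l_t=(-g_t,g_t)$ and a fixed competitor, so that (1) reads $R_T\le\Gamma L_T$. Here $U_t=|g_t|$. With $x_t=p_{t,1}-p_{t,2}$, the regret of round $t$ is $(1-x_t)g_t$ against the first expert and $-x_tg_t$ against the uniform distribution. A single round shows that $\Gamma_n\ge1$.

### B. Some Definitions

**Definition II.2 (Doubling Discount).** A discount is *$A$-doubling* if it is non-increasing and $\beta_{2s+1}\ge\beta_s/A$ for all $s\ge0$.

**Definition II.3 (Critical Index).** For a doubling discount and an integer $k\ge1$, let

$$\phi^{(k)}_j=\min\Big\{1,\ \frac{k\beta_j^2}{\beta_k^2}\Big\},\qquad k_n=\min\Big\{k\ge1:\ \sum_{j=0}^{n-1}\phi_j^{(k)}\ge\frac nk\Big\}.$$

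The kernel $\phi_j^{(k)}$ is non-increasing in $j$, non-decreasing in $k$, and equal to $1$ for $j\le k$. Hence the defining inequality holds for every $k\ge k_n$, the index $k_n$ is non-decreasing in $n$, and $k_n\le\lceil\sqrt n\rceil$.

## III. Adversarial Lower Bounds

The adversary steers the forecaster toward one expert with small losses and then strikes that expert with a large loss. The forecaster must follow the steering, because there is an evaluation time at which the earlier strikes are almost invisible. At another evaluation time, all the strikes count equally.

**Lemma III.1 (Steer and Strike).** Let $I_1<\dots<I_m$ be disjoint intervals of $m$ rounds each, and let $T_*,T_1,\dots,T_m\le n$. Suppose that $\beta_{T_*-t}>0$ on all these intervals, and put

$$\rho_i(t)=\frac{\beta_{T_i-t}}{\beta_{T_*-t}},\qquad b_i=\min_{t\in I_i}\rho_i(t).$$

If, for every $i$,

$$b_i>0\qquad\text{and}\qquad\sum_{j<i}\max_{t\in I_j}\rho_i(t)^2\le\frac{b_i^2}{16m},\tag{2}$$

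then $\Gamma_n(\beta)\ge\sqrt m/5$.

**Theorem III.2 (Doubling Lower Bound).** Every $A$-doubling discount satisfies $\Gamma_n(\beta)\ge\sqrt{k_n}/(40A)$.

**Corollary III.3 (Window Lower Bound).** If $\beta_s=\mathbf 1\{s<N\}$ and $n\ge2N$, then $\Gamma_n(\beta)\ge N^{1/4}/8$.

Lemma III.1 spends $m^2$ rounds, so it cannot give more than $n^{1/4}$. An irregular discount lets the same steering rounds support several strikes.

**Theorem III.4 (Worst Discount Lower Bound).** For every $n\ge2$, some positive and strictly decreasing discount satisfies $\Gamma_n(\beta)\ge c(n\ln n)^{1/4}$.

## IV. Exponential Weighting with a Forgetting Learning Rate

In this section a bound $P$ on the path length is known, and $D=(1+P)\log_2M$. We use truncated exponential weighting [14] with the change of variables from [1].

Let $u$ be the uniform distribution, and let $\mathcal K$ be the set of distributions with all entries at least $1/(2M)$. Start at $d_1=u$, play $p_t=2d_t-u$, and update

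$$d_{t+1}=\arg\min_{d\in\mathcal K}\Big\{\sqrt D\,l_t^\top d+\sigma_t\,\mathrm{KL}(d\|d_t)\Big\}.\tag{3}$$

The scale $\sigma_t\ge0$ is chosen after observing $l_t$ and is positive whenever $U_t>0$. If $U_t=0$, we keep $d_{t+1}=d_t$. We set $\sigma_0=0$ and $0/0=0$.

The first lemma is a standard calculation in the style of [1], [15]. It does not require a monotone learning rate.

**Lemma IV.1 (Weighted Regret Bound).** For all weights $w_t\ge0$, all $\tau$, and all competitors of path length at most $P$,

$$\sum_{t\le\tau}w_tl_t^\top(p_t-p_t^*)\le\sqrt D\,\Big[\sum_{t\le\tau}\frac{w_tU_t^2}{\sigma_t}+3\sum_{t\le\tau}(w_t\sigma_t-w_{t-1}\sigma_{t-1})_+\Big].$$

We choose

$$\sigma_t^2=\sum_{s\le t}\phi^{(k)}_{t-s}U_s^2.\tag{4}$$

As in RMSProp [16], the scale forgets old ranges. It forgets them more slowly than the discount does, which makes steering expensive. To analyze it, we extend the familiar bound $\sum_te_t/\sqrt{e_1+\dots+e_t}\le2\sqrt{\sum_te_t}$ to decreasing kernels.

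**Lemma IV.2 (Convolution Bound).** Let $\phi_0\ge\dots\ge\phi_{n-1}\ge0$ have mean $\bar\phi>0$. For $e_1,\dots,e_n\ge0$ and $y_t=\sum_{s\le t}\phi_{t-s}e_s$,

$$\sum_{t=1}^n\frac{e_t}{\sqrt{y_t}}\le4\sqrt{\frac{\sum_te_t}{\bar\phi}}.$$

**Theorem IV.3 (Regret for Doubling Discounts).** Let $\beta$ be $A$-doubling and $k\ge k_n$. For every $T\ge n$ and every competitor of path length at most $P$, the forecaster (3)–(4) satisfies

$$\sum_{t\le n}\beta_{T-t}\,l_t^\top(p_t-p_t^*)\le CA\ln(2A)\sqrt{kD}\,L_T.$$

## V. Universal Competition

To remove the knowledge of the horizon, we restart whenever $k_t$ passes a power of two. To remove the knowledge of $P$, we use the chain of two-expert mixers from [1], which works for any discount.

**Lemma V.1 (Unknown Path Length).** Let $G_T\ge1$. Suppose that, for each $M$ and $P$, some forecaster satisfies $R_T\le G_T\sqrt{(1+P)\log_2M}\,L_T$ whenever $P_T\le P$. Then, for each $M$, one forecaster satisfies (1) with $\Gamma=CG_T$ for all times and competitors.

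**Theorem V.2 (Price of a Doubling Discount).** Every $A$-doubling discount satisfies

$$\frac{\sqrt{k_n}}{40A}\le\Gamma_n(\beta)\le CA\ln(2A)\sqrt{k_n}.$$

A single forecaster, knowing only $\beta$ and $M$, attains the upper bound for all $n$.

**Corollary V.3 (Power Laws).** Let $\beta_s=\alpha^s(1+s)^{-a}$ with $\alpha,a>0$. For $n\ge2$, up to factors depending only on $a$,

$$\Gamma_n(\beta)\asymp\begin{cases}n^{a/(2a+2)},&a<1/2,\\ (n/\ln n)^{1/6},&a=1/2,\\ n^{a/(4a+1)},&a>1/2.\end{cases}$$

In particular, hyperbolic discounting costs $\Theta(n^{1/5})$. The next result shows how far the bounded price of [1] extends among log-convex and log-concave discounts.

**Theorem V.4 (Bounded Price).** Let $\beta$ be positive and non-increasing, and let $\beta_{s+1}/\beta_s$ be monotone in $s$ with limit $\alpha$. Then $\sup_n\Gamma_n(\beta)<\infty$ if and only if $\alpha>0$ and $\beta_s/\alpha^s$ has a positive finite limit.

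## VI. Aggregation with Range Guesses

From here on, $D=(1+P)\log_2M$, where $P$ is the unknown path length of the competitor on the rounds being evaluated.

Let $\mathcal F$ be a family of at most $n$ weight sequences $w\in[0,\infty)^n$, and put $V_t^w=\sum_{s\le t}w_s^2U_s^2$. For each $w$, run the forecaster of Theorem V.2 with $\beta\equiv1$ on the losses $w_tl_t$. Since $k_n=1$ for that discount, its decisions $q_t^w$ satisfy

$$\sum_{t\le\tau}w_tl_t^\top(q_t^w-p_t^*)\le C\sqrt{DV_\tau^w}.\tag{5}$$

We combine these decisions by the multiplicative method for time-selection functions [6], [17]. That method needs a bound on the next loss, so we make a guess $h_t\in[0,\infty]$ before each round. Range hints are also used in [18]. The difficulty here is that one guess must serve weightings whose scales are very different.

Define the *tolerance* $\theta_t^w=\sqrt{V_{t-1}^w}/w_t$, with $\theta_t^w=\infty$ if $w_t=0$.

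- The sequence $w$ is *awake* if $\theta_t^w\ge h_t$, and *asleep* otherwise.
- Round $t$ is a *surprise* if $U_t>2h_t$.
- Round $t$ is *lost* for $w$ if it is a surprise or $w$ is asleep.

Each $w$ divides time into *phases*. A phase starting at $t_0$ has level $v=V_{t_0-1}^w$ and ends with the first round $t$ at which $V_t^w>2v$. Each phase opens a new account with wealth $W^w=1$. Round $t$ proceeds as follows.

1. Set $f_t^w=w_t/(12\sqrt v)$ if $w$ is awake and its level $v$ is positive. Otherwise set $f_t^w=0$.
2. Play $p_t=\sum_wW^wf_t^wq_t^w\big/\sum_wW^wf_t^w$, or play $u$ if the denominator vanishes.
3. Unless the round is a surprise, multiply each $W^w$ by $1+f_t^w\,l_t^\top(p_t-q_t^w)$.

**Lemma VI.1 (Regret with Guesses).** For any guesses, every $w\in\mathcal F$ and every $\tau\le n$,

$$\sum_{t\le\tau}w_tl_t^\top(p_t-p_t^*)\le C(\sqrt D+\ln n)\sqrt{V_\tau^w}+2\sum_{t\le\tau\text{ lost for }w}w_tU_t .$$

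Three guessing rules give the remaining results.

**Corollary VI.2 (Announced Ranges).** Suppose that $U_t$ is revealed before $p_t$ is chosen. For every discount and every $n$, some forecaster satisfies $R_T\le C(\sqrt D+\ln n)L_T$ for all $T\le n$.

**Theorem VI.3 (Sliding Windows).** For every $N$, some forecaster satisfies

$$\sum_{t\in I}l_t^\top(p_t-p_t^*)\le C\big(\sqrt D+N^{1/4}\big)\sqrt{\textstyle\sum_{t\in I}U_t^2}$$

on every interval $I$ of at most $N$ rounds. Hence a window of length $N$ has price $\Theta(N^{1/4})$ for all $n\ge2N$.

*Remark.* The proof of Corollary III.3 tests the forecaster only on subintervals of $[1,N]$. Thus $\Theta(N^{1/4})$ is also the optimal factor for scale-free strongly adaptive regret with two experts over $N$ rounds.

**Theorem VI.4 (Arbitrary Discounts).** For every discount and every $n\ge2$, some forecaster satisfies

$$R_T\le C\big(\sqrt D+(n\ln n)^{1/4}\big)L_T\qquad\text{for all }T\le n.$$

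Hence $\sup_\beta\Gamma_n(\beta)=\Theta((n\ln n)^{1/4})$.

## VII. Conclusion

A non-geometric discount ranks the sizes of past losses differently at different evaluation times. When ranges are unannounced, an adversary can turn this disagreement into a polynomial price. We found its order for doubling discounts, for windows and in the worst case.

Two questions remain open. We have no formula for an arbitrary individual discount. Also, the price multiplies $\sqrt D$ in Theorem V.2 but is added to $\sqrt D$ in Section VI, and we do not know whether the additive form holds for doubling discounts.

## Appendix A: Proofs of Section III

### A. Proof of Lemma III.1

Fix a forecaster in the base example. We specify the losses through $z_t=\beta_{T_*-t}g_t$, with $g_t=0$ outside the intervals.

In $I_i$, as long as $x_t<1/2$, *steer* with

$$z_t=\frac{b_i}{2m\rho_i(t)}\le\frac1{2m}.$$

At the first round with $x_t\ge1/2$, *strike* with $z_t=-1$, and play zeros for the rest of $I_i$. If an interval ends without a strike, play zeros forever. In each interval, $\sum z_t^2\le5/4$.

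Suppose that every interval contains a strike. Evaluate at $T_*$ against the uniform distribution. Each strike contributes at least $1/2$, and the steering in each interval contributes at least $-1/4$. Thus $R_{T_*}\ge m/4$ and $L_{T_*}^2\le5m/4$, so $R_{T_*}/L_{T_*}\ge\sqrt m/5$.

Otherwise, let $I_i$ be the first interval without a strike. Evaluate at $T_i$ against the first expert, so that round $t$ contributes $(1-x_t)\rho_i(t)z_t$. The rounds of $I_i$ contribute at least $b_i/4$, and earlier steering contributes non-negatively. By (2) and Cauchy–Schwarz, the earlier strikes contribute at least

$$-\frac12\sum_{j<i}\max_{I_j}\rho_i\ge-\frac{b_i}8.$$

Moreover,

$$L_{T_i}^2\le\frac{b_i^2}{4m}+\frac54\cdot\frac{b_i^2}{16m}\le\frac{b_i^2}{3m}.$$

Hence $R_{T_i}/L_{T_i}\ge\sqrt{3m}/8\ge\sqrt m/5$. ∎

### B. Proof of Theorem III.2

Put $k=k_n-1$. If $k<16A^2$, the claim follows from $\Gamma_n\ge1$. Otherwise let $\phi=\phi^{(k)}$, so that $\sum_{j<n}\phi_j<n/k$. Since $\phi_j=1$ for $j\le k$, this forces $k<n/k$. Set

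$$d=\lceil n/k\rceil,\qquad m=\lfloor k/(16A^2)\rfloor.$$

Then $m\le d$, $2md\le n$ and $m\ge k_n/(64A^2)$. Monotonicity gives

$$d\sum_{i=1}^m\phi_{id}\le\sum_{j<n}\phi_j<d.$$

In particular each $\phi_{id}$ is less than $1$, and so equals $k\beta_{id}^2/\beta_k^2$. Therefore $\sum_{i=1}^m\beta_{id}^2<\beta_k^2/k$.

Take $I_i=\{(i-1)d+1,\dots,(i-1)d+m\}$, $T_i=\max I_i$ and $T_*=2md$. At $T_*$, all these rounds have ages in $[md,2md)$, so their weights differ by a factor of at most $A$. At $T_i$, the weights are at least $\beta_k$ on $I_i$ and at most $\beta_{(i-j)d}$ on $I_j$. Thus

$$\frac1{b_i^2}\sum_{j<i}\max_{I_j}\rho_i^2\le\frac{A^2}{k}\le\frac1{16m},$$

and Lemma III.1 applies. ∎

### C. Proof of Corollary III.3

Let $m=\lfloor\sqrt N\rfloor$, and split $[1,m^2]$ into consecutive intervals $I_i$ of length $m$. Take $T_*=m^2$ and $T_i=(i-1)m+N$. Then $\rho_i$ equals $1$ on $I_i$ and $0$ on earlier intervals. Lemma III.1 gives $\Gamma_n\ge\sqrt m/5\ge N^{1/4}/8$. ∎

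### D. Proof of Theorem III.4

We may assume that $n$ is large. For a large integer $Q$, let $r=\lfloor\frac12\log_2Q\rfloor$. We first find $S\subseteq\mathbb Z_Q$ with $|S|\ge Q/3$ such that

$$\text{for every }H\subseteq\mathbb Z_Q\text{ with }|H|\le r,\text{ some }y\text{ has }(y-H)\cap S=\emptyset.\tag{6}$$

Choose $S$ uniformly at random. If $|H|=r$, greedy selection gives at least $Q/r^2$ disjoint sets $y-H$. Each misses $S$ with probability $2^{-r}\ge Q^{-1/2}$, independently of the others. So (6) fails with probability at most $Q^r\exp(-\sqrt Q/r^2)\to0$. Also $|S|\ge Q/3$ with probability tending to $1$.

Put $q=\lceil Q/r\rceil$ and $N=qQ$. We can choose $Q\ge c\sqrt{n\ln n}$ with $3N\le n$. Define

$$\gamma_s=\begin{cases}1,&\text{if }s\ge2N,\text{ or if }q\mid s\text{ and }(s/q\bmod Q)\in S,\\ N^{-2},&\text{otherwise.}\end{cases}$$

The discount $\beta_s=(2N^2)^{-s}\gamma_s$ is strictly decreasing. By (F2), it suffices to bound the price of $\gamma$.

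For $t\le N$, strike with $g_t=-1$ if $x_t\ge1/2$, and play $g_t=1/N$ otherwise. Afterwards play zeros. Let $Z$ be the number of strikes.

If $Z\ge Q$, evaluate at $T=3N$ against the uniform distribution. The first $N$ rounds all have weight $1$, so $R_T\ge(Z-1)/2$ and $L_T^2\le Z+1$.

If $Z<Q$, some residue class $e$ modulo $q$ contains at most $r$ strikes. Apply (6) to the set of values $(t-e)/q\bmod Q$ at those strikes. Choose $T\in[N,2N)$ with $T\equiv e+qy\pmod N$. At time $T$, exactly $|S|$ of the first $N$ rounds have weight $1$, and none of these is a strike. Against the first expert,

$$R_T\ge\frac{|S|-1}{2N},\qquad L_T^2\le\frac{|S|+1}{N^2}.$$

In both cases $R_T/L_T\ge c\sqrt Q$. ∎

## Appendix B: Proofs of Section IV

### A. Proof of Lemma IV.1

Let $v_t=(p_t^*+u)/2\in\mathcal K$. This sequence has path length at most $P/2$. The optimality condition for (3) gives

$$\sqrt D\,l_t^\top(d_{t+1}-v_t)\le\sigma_t\big[\mathrm{KL}(v_t\|d_t)-\mathrm{KL}(v_t\|d_{t+1})-\mathrm{KL}(d_{t+1}\|d_t)\big].$$

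Write $X(v,d)=\sum_mv_m\ln(1/d_m)$. We have $l_t^\top(d_t-d_{t+1})\le U_t\|d_t-d_{t+1}\|_1$, so Pinsker's inequality yields

$$l_t^\top(p_t-p_t^*)=2l_t^\top(d_t-v_t)\le\frac{\sqrt D\,U_t^2}{\sigma_t}+\frac{2\sigma_t}{\sqrt D}\big[X(v_t,d_t)-X(v_t,d_{t+1})\big].$$

Put $\ell=\ln(2M)$. On $\mathcal K$ we have $0\le X\le\ell$ and $X(v,d)-X(v',d)\le\frac\ell2\|v-v'\|_1$. Let $\mu_t=w_t\sigma_t$ and $W=\sum_{t\le\tau}(\mu_t-\mu_{t-1})_+$, so that $\max_{t\le\tau}\mu_t\le W$. Summation by parts gives

$$\sum_{t\le\tau}\mu_t\big[X(v_t,d_t)-X(v_t,d_{t+1})\big]\le\ell W+\ell WP/2.$$

The claim follows from $(2+P)\ell\le3D$. ∎

### B. Proof of Lemma IV.2

Let $f_1,\dots,f_n\ge0$ have sum $F$. For $1\le r\le n$, split $[1,n]$ into at most $2n/r$ intervals of length at most $r$. By Cauchy–Schwarz,

$$\sum_{0\le t-s<r}f_sf_t\ge\frac12\sum_I\Big(\sum_{t\in I}f_t\Big)^2\ge\frac{r}{4n}F^2.$$

Write $\phi_j=\sum_{r=1}^nc_r\mathbf 1\{j<r\}$ with $c_r\ge0$. Since $\sum_rrc_r=n\bar\phi$,

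$$\sum_{s\le t}\phi_{t-s}f_sf_t\ge\bar\phi F^2/4.\tag{7}$$

List the rounds with $e_t>0$ as $t_1,t_2,\dots$ in non-decreasing order of $y_t$, and put $E_i=e_{t_1}+\dots+e_{t_i}$. Apply (7) to the restriction of $e$ to $\{t_1,\dots,t_i\}$. The left side is at most $y_{t_i}E_i$, so $y_{t_i}\ge\bar\phi E_i/4$. Therefore

$$\sum_i\frac{e_{t_i}}{\sqrt{y_{t_i}}}\le\frac2{\sqrt{\bar\phi}}\sum_i\frac{E_i-E_{i-1}}{\sqrt{E_i}}\le4\sqrt{\frac{\sum_te_t}{\bar\phi}}.\qquad∎$$

### C. Proof of Theorem IV.3

Write $\phi=\phi^{(k)}$ and $w_t=\beta_{T-t}$ for $0\le t\le T$. These weights are non-decreasing in $t$. By (F1), rounds of age less than $k$ contribute at most $2\sqrt kL_T$. It remains to apply Lemma IV.1 with $\tau=\min\{n,T-k\}$, assuming $\tau\ge1$.

*First sum.* Let $e_t=w_t^2U_t^2$. Monotonicity of $w$ gives $(w_t\sigma_t)^2\ge\sum_{s\le t}\phi_{t-s}e_s$. Since $\bar\phi\ge1/k$, Lemma IV.2 gives

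$$\sum_{t\le\tau}\frac{w_tU_t^2}{\sigma_t}=\sum_{t\le\tau}\frac{e_t}{w_t\sigma_t}\le4\sqrt k\,L_T.\tag{8}$$

*Second sum.* From $\sigma_t^2\le\sigma_{t-1}^2+U_t^2$ we get $(\sigma_t-\sigma_{t-1})_+\le U_t^2/\sigma_t$. Thus

$$(w_t\sigma_t-w_{t-1}\sigma_{t-1})_+\le\frac{w_tU_t^2}{\sigma_t}+(w_t-w_{t-1})\sigma_t.\tag{9}$$

For $s\le t$, one of $T-t$ and $t-s$ is at least $(T-s)/2$. By doubling, either $w_t\le Aw_s$ or $\beta_{t-s}\le Aw_s$. In both cases,

$$\phi_{t-s}\le A^2w_s^2\Big(\frac1{w_t^2}+\frac k{\beta_k^2}\Big).$$

Hence $\sigma_t\le AL_T(1/w_t+\sqrt k/\beta_k)$. Since $w_\tau\le\beta_k$,

$$\sum_{t\le\tau}(w_t-w_{t-1})\sigma_t\le AL_T\Big(\ln\frac{w_\tau}{w_0}+\sqrt k\Big).\tag{10}$$

*The logarithm.* If $T\ge2n$, then $w_\tau/w_0\le A$. Otherwise $w_\tau/w_0\le A\beta_k/\beta_n$. For $j=\lfloor n/(2k)\rfloor$, we have

$$n/k\le\sum_{i<n}\phi_i\le j+n\phi_j.$$

So $\phi_j\ge1/(2k)$, which gives $\beta_j\ge\beta_k/(2k)$. Since $n+1\le2k(j+1)$, doubling gives $\beta_n\ge A^{-\lceil\log_22k\rceil}\beta_j$. In all cases,

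$$\ln(w_\tau/w_0)\le\ln(2k)+(2+\log_22k)\ln A\le C\sqrt k\ln(2A).$$

Substituting (8)–(10) in Lemma IV.1 completes the proof. ∎

## Appendix C: Proofs of Section V

### A. Proof of Lemma V.1

For $i\ge0$, let $\mathcal A_i$ be the given forecaster for $P=2^i-1$. Let $\mathcal B_i$ copy $\mathcal A_i$ while $t<2^{i+1}$. From then on, $\mathcal B_i$ mixes $\mathcal A_i$ and $\mathcal B_{i+1}$ using the given forecaster for $M=2$ and $P=0$, which is fed zeros before time $2^{i+1}$. This recursion is finite at each time. Play $\mathcal B_0$.

Every mixer sees half-ranges at most $U_t$. By (F1), the discounted loss of $\mathcal B_i$ exceeds that of $\mathcal B_{i+1}$ by at most $(G_T+2\sqrt{2^{i+1}})L_T$. It exceeds that of $\mathcal A_i$ by at most $G_TL_T$. Take the least $j$ with $2^j\ge1+P_T$. Telescoping gives

$$R_T\le\Big((j+1)G_T+C2^{j/2}+G_T\sqrt{2^j\log_2M}\Big)L_T,$$

and $2^j\le2(1+P_T)$. ∎

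### B. Proof of Theorem V.2

The lower bound is Theorem III.2. For the upper bound, first fix $P$. Let epoch $i\ge0$ consist of the rounds with $2^{i-1}<k_t\le2^i$. In epoch $i$, follow (3)–(4) with $k=2^i$, treating all losses before the epoch as zero.

Fix $T$. For each epoch that meets $[1,T]$, apply Theorem IV.3 with $n$ equal to its last round in $[1,T]$. The epoch contributes at most $CA\ln(2A)\sqrt{2^iD}\,L_T$. These bounds form a geometric series with $2^i<2k_T$. Lemma V.1 then removes the knowledge of $P$. ∎

### C. Proof of Corollary V.3

By (F2), take $\alpha=1$. The discount is $2^a$-doubling, and

$$\phi_j^{(k)}=\min\{1,(J/(1+j))^{2a}\},\qquad J=(1+k)k^{1/(2a)}.$$

For $J\le n$, the quantity $F(k)=k\sum_{j<n}\phi_j^{(k)}$ satisfies

$$F(k)\asymp\begin{cases}kJ^{2a}n^{1-2a},&a<1/2,\\ kJ\ln(en/J),&a=1/2,\\ kJ,&a>1/2.\end{cases}$$

Take $k$ of order $n^{a/(a+1)}$, $(n/\ln n)^{1/3}$ and $n^{2a/(4a+1)}$, respectively. Then $J=o(n)$ and $F(k)\asymp n$. Since $F(k)/k$ is non-decreasing, $k_n$ has the same order as this $k$. Apply Theorem V.2. ∎

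### D. Proof of Theorem V.4

When $\alpha>0$, put $\gamma_s=\beta_s/\alpha^s$. This sequence is monotone and has the same price as $\beta$.

*Sufficiency.* After scaling, $1\le\gamma_s\le\kappa$ for some $\kappa$. Use (3) with $\sigma_t^2=\sum_{s\le t}U_s^2$. For $w_t=\gamma_{T-t}$, each of the two sums in Lemma IV.1 is at most $2\kappa\sigma_T\le2\kappa L_T$. Lemma V.1 gives $\Gamma_n\le C\kappa$.

*Necessity.* Suppose that the condition fails, and fix $m$. By Lemma III.1, it suffices to find intervals and times with

$$\rho_i(s)\le\frac{\rho_i(t)}{4m}\qquad(s\in I_j,\ t\in I_i,\ j<i),\tag{11}$$

because (11) implies (2) and $m$ is arbitrary.

If the ratios $\beta_{s+1}/\beta_s$ are non-decreasing, then $\alpha>0$, $\gamma_s\downarrow0$ and $\gamma_{s+1}/\gamma_s\to1$. Work with $\gamma$. Choose $d\ge m$ with $\gamma_d\le\gamma_m/(8m)$, and define $I_i,T_i$ as in the proof of Theorem III.2. For large $T_*$, the weights $\gamma_{T_*-t}$ on $[1,md]$ differ by a factor of at most $2$. This gives (11).

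If the ratios are non-increasing, then for fixed $s<t\le T_*$,

$$\lim_{T_i\to\infty}\frac{\rho_i(s)}{\rho_i(t)}=\alpha^{t-s}\frac{\beta_{T_*-t}}{\beta_{T_*-s}}.$$

For $\alpha=0$ the limit is zero, so any intervals will do. For $\alpha>0$ it equals $\gamma_{T_*-t}/\gamma_{T_*-s}$, and $\gamma_s\uparrow\infty$. Choose the ages of $I_m,I_{m-1},\dots,I_1$ at time $T_*$ successively, each so large that this ratio is at most $1/(8m)$ between different intervals. Take $T_*$ larger than all these ages. Sufficiently large $T_i$ then give (11). ∎

## Appendix D: Proofs of Section VI

### A. Proof of Lemma VI.1

Put $r_t^w=l_t^\top(p_t-q_t^w)$, so that $|r_t^w|\le2U_t$. In a round that is not lost for $w$, we have $w_tU_t\le2\sqrt{V_{t-1}^w}$.

Consider a phase of level $v$. The rounds with $V_t^w\le2v$ have $\sum w_t^2U_t^2\le v$. The round that ends the phase adds at most $8v$ if it is not lost. Thus the rounds that are not lost contribute nothing when $v=0$, and for $v>0$ they satisfy

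$$\sum(f_t^wr_t^w)^2\le\frac{4\cdot9v}{144v}=\frac14.$$

In particular, all accounts stay positive.

The choice of $p_t$ gives $\sum_wW^wf_t^wr_t^w=0$. Hence the total wealth of all accounts, open or closed, equals the number of accounts opened, which is at most $n^2$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, every initial part of a phase satisfies

$$\sum_{t\text{ not lost}}w_tr_t^w\le12\sqrt v\,(2\ln n+1/4).$$

Successive levels more than double and are at most $V_\tau^w$, so their square roots sum to at most $4\sqrt{V_\tau^w}$. Add $2w_tU_t$ for each lost round, and then add (5). ∎

### B. Proof of Corollary VI.2

Let $\mathcal F$ consist of the sequences $w_t=\beta_{T-t}$ for $T\le n$, and take $h_t=U_t/2$. There are no surprises. A round is lost for $w$ only if $w_tU_t>2\sqrt{V_{t-1}^w}$. Each such term is more than twice the preceding one, so their sum is at most $2L_T$. ∎

### C. Proof of Theorem VI.3

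Restart every $N$ rounds. An interval of length at most $N$ meets at most two blocks, so it suffices to treat $I=[s,\tau]\subseteq[1,N]$. Let $\mathcal F$ consist of the indicators of the suffixes of $[1,N]$. Put $k=\lceil\sqrt N\rceil$ and

$$h_t=\max\{U_{t'}:\ t-k\le t'<t,\ t'\ge1\},\qquad h_1=0.$$

The indicator of $[s,N]$ is awake whenever $t\ge s+k$. Write $L^2=\sum_{t\in I}U_t^2$. The first $k$ rounds of $I$ have $\sum U_t\le\sqrt kL$.

Split $I$ into at most $k$ groups of at most $k$ consecutive rounds. Within a group, each surprise is more than twice as large as the preceding one. So the surprises of a group sum to at most twice its largest $U_t$. By Cauchy–Schwarz, all surprises in $I$ sum to at most $2\sqrt kL$.

Lemma VI.1 gives the upper bound, and Corollary III.3 gives the lower bound. ∎

### D. Proof of Theorem VI.4

Use the family of Corollary VI.2, and put $\delta=\sqrt{(\ln n)/n}\in[1/n,1)$. Let $c^w$ count the past rounds of the current phase of $w$ in which $w$ was asleep. Define

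$$\pi^w=(1+\delta)^{c^w}-1,\qquad\Phi=\frac n\delta+\sum_w\pi^w.$$

Let $h_t$ be the smallest tolerance $h$ satisfying

$$\sum_{w:\ \theta_t^w\le h}\pi^w\ge\delta\Phi,$$

and let $h_t=\infty$ if there is none.

The sleeping sequences have total mass less than $\delta\Phi$. Hence any round increases $\Phi$ by at most $\delta(\delta\Phi+n)\le2\delta^2\Phi$.

In a surprise, every $w$ with $\theta_t^w\le h_t$ has $w_tU_t>2\sqrt{V_{t-1}^w}$. Its phase ends, and its mass returns to zero. These sequences include all the sleeping ones, so $\Phi$ is multiplied by at most $1-\delta$.

The potential starts at $n/\delta$ and never falls below that value. Also $(1+2\delta^2)^n\le n^2$. Therefore there are at most $2(\ln n)/\delta$ surprises. Moreover $(1+\delta)^{c^w}\le\Phi\le n^4$, which gives $c^w\le8(\ln n)/\delta$.

Each phase thus contains at most $10\sqrt{n\ln n}+1$ lost rounds. Apply Cauchy–Schwarz within each phase, and sum over the geometrically growing levels. For $w_t=\beta_{T-t}$, this gives

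$$\sum_{t\le T\text{ lost for }w}w_tU_t\le C(n\ln n)^{1/4}L_T.$$

Lemma VI.1 gives the upper bound, and Theorem III.4 gives the lower bound. ∎
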